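# How much can bias reduction improve the empirical poverty index? The optimal order of the uniform gain for smooth densities

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider the estimation of the Foster–Greer–Thorbecke index $P(z,\alpha)$, uniformly over a compact interval of positive poverty lines $z$. The income density is bounded below and $\beta$-Hölder near that interval. Put $\gamma=\max(\alpha+\frac12,\,2\alpha-1)$ and assume $\beta>\max(2,2\gamma)$. For $\alpha\neq\frac32$, we prove that the largest relative reduction of the expected uniform error of the empirical index that any estimator can guarantee has exact order $n^{-\gamma/(2\beta+1)}$. The problem thus changes regime between the poverty gap and the severity of poverty. The Gaussian kernel estimator with $r-1$ successive bias corrections attains this order if $4r>2\beta+1+\gamma$. If $4r<2\beta+1+\gamma$, it misses this order by a power of $n$ for every deterministic bandwidth tending to zero. At $\alpha=\frac32$ the optimal gain is determined up to a factor $(\log n)^2$.

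**Key words and expressions:** poverty aversion, iterated bias reduction, uniform risk, second order minimax estimation, maximum of a Gaussian process.

## 1. Introduction and definition of the estimator

Let $X_1,\dots,X_n$ be independent incomes with density $f$ on $[0,\infty)$ and distribution function $F$. For a poverty line $z>0$ and an aversion $\alpha\ge0$, put $\psi_z(x)=(1-x/z)^\alpha\mathbf 1\{x<z\}$, $x\in\mathbb R$. The index of Foster, Greer and Thorbecke [10] and its empirical estimator are
$$P(z,\alpha)=\int\psi_z f,\qquad \widehat P_n(z,\alpha)=\frac1n\sum_{i=1}^n\psi_z(X_i).$$
Since the choice of the line is open to dispute, one needs the whole curve $z\mapsto P(z,\alpha)$.

Dia [8] proposed a kernel estimator of this curve. Ciss, Deme and Dhaker [6] combined it with the bias correction of Xie and Wu [20] and studied its uniform consistency. They also stated that its limiting variance is $(\int K^2)P(z,2\alpha)-P(z,\alpha)^2$, which would be a first order improvement on $\widehat P_n$. That formula cannot hold in general: for $\alpha=0$ it is negative when $F(z)>\int K^2$. Their question remains. How much can be gained over $\widehat P_n$, uniformly in the poverty line, and does bias reduction deliver this gain?

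The closest earlier results concern $\alpha=0$. At first order the empirical distribution function is minimax (Dvoretzky, Kiefer and Wolfowitz [9], Millar [15]). Reiss [18] showed that smoothing lowers its mean square error at second order, and Golubev and Levit [12] found the second order minimax term for integrated square error. Berg and Politis [2] and Oryshchenko [17] studied kernels of high order under quadratic loss. In the uniform norm, Giné and Nickl [11] bounded the distance between the smoothed and the empirical estimators, which does not decide which of them is better. We treat the uniform risk for every aversion, and we compare with all estimators.

Let $\phi$ be the standard normal density and $\hat f$ the kernel estimator with kernel $\phi$ and bandwidth $h$. Subtracting a plug-in estimate of the leading bias term $r-1$ times in succession gives
$$\tilde f_r=\sum_{j=0}^{r-1}\frac{(-h^2/2)^j}{j!}\,\hat f^{(2j)}.$$
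The case $r=2$ is the correction of [20]. In general, $\tilde f_r$ is the kernel estimator built on the kernel $K$ of order $2r$ of Wand and Schucany [19], whose Fourier transform is
$$\widehat K(\omega)=e^{-\omega^2/2}\sum_{j=0}^{r-1}\frac{(\omega^2/2)^j}{j!}\in(0,1].\tag{1.1}$$
With $K_h=h^{-1}K(\cdot/h)$, our estimator is
$$P_{n,r,h}(z,\alpha)=\int_{\mathbb R}\psi_z\tilde f_r=\frac1n\sum_{i=1}^n(K_h*\psi_z)(X_i).\tag{1.2}$$
Unlike [6], we use the exact integral and not a Riemann sum. We also integrate over the whole line, which avoids a boundary bias at the origin.

Fix $0<z_0<z_1<z_2<z_3$. The poverty line varies in $\mathcal Z=[z_1,z_2]$, and $\|\cdot\|$ is the supremum norm on $\mathcal Z$. Put $J=[z_0,z_3]$ and fix constants with $0<c_0<\min(L,1/|J|)$. Let $\mathcal F$ be the class of densities on $[0,\infty)$ that satisfy

$\mathbf{C_1}$: $f\ge c_0$ on $J$;

$\mathbf{C_2}$: the Hölder norm $\|f\|_{C^\beta(J)}$ is at most $L$.

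Nothing is assumed outside $J$. We write
$$H=\alpha+\tfrac12,\qquad \gamma=\max(H,\,2H-2),\qquad h_n=n^{-1/(2\beta+1)},$$
and assume throughout

$(\mathbf H)$: $\beta>\max(2,2\gamma)$.

The positive constants $c,C$ depend only on $\alpha$, $r$ and the parameters of $\mathcal F$ and $\mathcal Z$.

## 2. Main results

The gain of an estimator $T$ at $f$, and the best gain that can be guaranteed, are
$$\mathcal D_n(T,f)=\sqrt n\,\big(\mathbb E_f\|\widehat P_n-P\|-\mathbb E_f\|T-P\|\big),\qquad \Gamma_n=\sup_T\inf_{f\in\mathcal F}\mathcal D_n(T,f).$$
For large $n$, $\sqrt n\,\mathbb E_f\|\widehat P_n-P\|$ lies between two positive constants, so $\mathcal D_n$ has the order of the relative reduction of risk.

### 2.1 The optimal gain

**Theorem 1.** Assume $(\mathbf H)$. If $\alpha\ne\frac32$, then for all large $n$
$$c\,n^{-\gamma/(2\beta+1)}\le\Gamma_n\le C\,n^{-\gamma/(2\beta+1)},\qquad \gamma=\begin{cases}\alpha+\frac12,&\alpha<\frac32,\\ 2\alpha-1,&\alpha>\frac32.\end{cases}$$
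If $\alpha=\frac32$, the same bounds hold with $\gamma=2$ and with $c$ replaced by $c(\log n)^{-2}$.

**Corollary 1.** Assume $(\mathbf H)$ and $\alpha\neq\frac32$. Let $d_n$ be the largest $d$ such that some estimator based on $n$ incomes has, at every $f\in\mathcal F$, an expected uniform error no greater than that of $\widehat P_{n+d}$. Then $d_n\asymp n^{1-\gamma/(2\beta+1)}$.

**Remark 1.** Here is an informal reason for the two regimes. Smoothing removes from the limit process fluctuations of width $h$ and height $h^H$. If $H<2$, these fluctuations shape the path near its maximum, and the maximum falls by about $h^H$. If $H>2$, the path is parabolic there, and they act only through their squared slope $h^{2H-2}$.

### 2.2 The number of bias corrections

**Theorem 2.** Assume $(\mathbf H)$.

1. Let $4r>2\beta+1+\gamma$, and let $c_1>0$ be a sufficiently small constant. Take $h=c_1h_n$ if $\alpha\ne\frac32$, and $h=c_1(n\log n)^{-1/(2\beta+1)}$ if $\alpha=\frac32$. Then $\inf_{f\in\mathcal F}\mathcal D_n(P_{n,r,h},f)$ satisfies the lower bound of Theorem 1.
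2. For every $r\ge1$ there are $f\in\mathcal F$ and $h_0>0$ such that, for all $0<h\le h_0$ and $n\ge2$,
$$\mathcal D_n(P_{n,r,h},f)\le C\,n^{-\kappa_r}\log n,\qquad \kappa_r=\frac{\gamma}{\max(4r-\gamma,\,2\gamma)}.$$
In particular, if $4r<2\beta+1+\gamma$, the guaranteed gain is smaller than $\Gamma_n$ by a power of $n$.

**Remark 2.** We do not determine the constants, the logarithmic factor at $\alpha=\frac32$, the borderline case $4r=2\beta+1+\gamma$, or the gain when $(\mathbf H)$ fails. The bandwidth depends on the class $\mathcal F$.

### 2.3 The maximum of the limit process

The theorems rest on four lemmas. With $\mathbb B$ a Brownian bridge, put
$$G(z)=\int\psi_z\,d(\mathbb B\circ F),\qquad G_h(z)=\int K_h*\psi_z\,d(\mathbb B\circ F).$$
We extend a function $v$ on $\mathcal Z$ to $\mathcal T=\mathcal Z\times\{-1,1\}$ by $v(z,\sigma)=\sigma v(z)$, so that $\|v\|=\max_{\mathcal T}v$. Functions called *weights* are extended without the sign. For two points $(s,\sigma)$ and $(t,\sigma')$ of $\mathcal T$, write
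$$\Delta v=v(s,\sigma)-v(t,\sigma'),\qquad u=\begin{cases}|s-t|,&\sigma=\sigma',\\ \infty,&\sigma\ne\sigma'.\end{cases}$$

Given a continuous process $V$ and $\lambda>0$, let $p$ be the random probability measure on $\mathcal T$ with density proportional to $e^{\lambda V}$. Write $p(v)=\int v\,dp$, and set
$$\nu=\lambda\,\mathbb E[p\otimes p],\qquad N(\ell)=\int\min(1,u/\ell)^2\,d\nu .$$
For large $\lambda$, $N(\ell)$ measures the near ties for the maximum of $V$ at the scale $\ell$. All four lemmas hold uniformly in $f\in\mathcal F$.

**Lemma 1.** Let $V=\epsilon G+V'$, where $\epsilon>0$ and $V'$ is any continuous process independent of $G$. For all $\lambda>0$ and $0<\ell\le1$,
$$N(\ell)\le C\epsilon^{-1}\ell^{-\min(H,2)}=C\epsilon^{-1}\ell^{\gamma-2H}.$$

**Lemma 2.** Let $V=G$ and $0<\ell\le1$. Consider at most $C/\ell$ standard normal variables $\xi_k$, each jointly Gaussian with $G$. Suppose that $e_k(z)=\mathrm{Cov}(\xi_k,G(z))$ satisfies
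$$|e_k(z)|+\ell|e_k'(z)|\le C\ell^H(1+|z-x_k|/\ell)^{-2},\qquad z\in\mathcal Z,\tag{2.1}$$
where each interval of length $\ell$ contains at most $C$ of the points $x_k$. Then, for all $\lambda>0$ and $\tau\ge0$,
$$\Sigma(\tau):=\sum_k\mathbb E\big[\xi_k\mathbf 1\{|\xi_k|>\tau\}\,p(e_k)\big]\le C\ell^\gamma e^{-c\tau^2}.$$

**Lemma 3.** If $r>H$, then for small $h$
$$D_h:=\mathbb E(\Delta G)^2-\mathbb E(\Delta G_h)^2\ge c\,h^{2H}\min(1,u/h)^2 .$$

**Lemma 4.** Let $r>H$ and $V=(G+G_h')/\sqrt2$, where $G_h'$ is a copy of $G_h$ independent of $G$. For small $h$, $\mathbb E\|G\|-\mathbb E\|V\|$ is at least $ch^\gamma$ if $\alpha\ne\frac32$, and at least $ch^2/\log(1/h)$ if $\alpha=\frac32$.

**Remark 3.** The measure $p$ is the usual tool of Gaussian comparison; see Chatterjee [4] and Chernozhukov, Chetverikov and Kato [5]. Their general bounds carry a logarithmic factor, which Lemma 1 avoids by a recursion over scales. The behaviour near the maximum is studied in [1] for Brownian motion and in [16] for rough fractional Brownian motion. We do not use those results.

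## 3. The three usual indices

The table specializes Theorems 1 and 2. It involves no simulation. The last two rows are upper bounds, up to a factor $C\log n$.

| | headcount, $\alpha=0$ | gap, $\alpha=1$ | severity, $\alpha=2$ |
|---|---|---|---|
| smoothness assumed | $\beta>2$ | $\beta>3$ | $\beta>6$ |
| order of $\Gamma_n$ | $n^{-1/(4\beta+2)}$ | $n^{-3/(4\beta+2)}$ | $n^{-3/(2\beta+1)}$ |
| threshold for $r$ | $\beta/2+3/8$ | $\beta/2+5/8$ | $\beta/2+1$ |
| guaranteed gain, no correction | $n^{-1/7}$ | $n^{-1/2}$ | $n^{-1/2}$ |
| guaranteed gain, one correction | $n^{-1/15}$ | $n^{-3/13}$ | $n^{-1/2}$ |

For example, when $\beta=7$, optimal smoothing is worth a number of additional observations of order $n^{29/30}$, $n^{9/10}$ and $n^{4/5}$ respectively. The least numbers of corrections that achieve this are three, four and four.

## 4. Details of the proofs

### 4.1 Preliminaries

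**Gaussian approximation.** By Komlós, Major and Tusnády [14], the empirical process can be coupled with $\mathbb B\circ F$ so that their expected uniform distance is at most $Cn^{-1/2}\log n$. The functions $\psi_z$ and $K_h*\psi_z$ have uniformly bounded variation on $[0,\infty)$. Put $P_h(z)=\int(K_h*\psi_z)f$ and $b_h=P_h-P$. Integration by parts gives, uniformly in $f$ and $h\le1$,
$$\sqrt n\,\mathbb E\|\widehat P_n-P\|=\mathbb E\|G\|+O\Big(\frac{\log n}{\sqrt n}\Big),\quad \sqrt n\,\mathbb E\|P_{n,r,h}-P\|=\mathbb E\|G_h+\sqrt n\,b_h\|+O\Big(\frac{\log n}{\sqrt n}\Big).\tag{4.1}$$
It also gives $\mathbb E\|G\|+\mathbb E\|G_h\|\le C$. By $\mathbf C_1$, $\mathbb E\|G\|\ge c$.

**Admissible shifts.** For each $y\in C_c^\infty(z_0,z_3)$ there is a centred variable $\xi_y$, jointly Gaussian with $G$, such that
$$\mathrm{Cov}(\xi_y,G(z))=y(z)\ \text{ on }\mathcal Z,\qquad \mathrm{Var}\,\xi_y\le C\|y\|^2_{W^{\alpha+1,2}}.\tag{4.2}$$
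Indeed, let $q$ be the left Riemann–Liouville derivative of order $\alpha+1$ of $z^\alpha y(z)/\Gamma(\alpha+1)$. It vanishes to the left of $z_0$, and it satisfies $\int\psi_zq=y(z)$ and $\|q\|_2\le C\|y\|_{W^{\alpha+1,2}}$. On $(z_2,\infty)$, replace $q$ by the multiple of $\mathbf 1_{(z_2,z_3]}$ that makes $\int q=0$. Then take $\xi_y=\int_J(q/f)\,d(\mathbb B\circ F)$ and use $\mathbf C_1$.

**Gaussian calculus.** Let $\Phi_\lambda(V)=\lambda^{-1}\log\int_{\mathcal T}e^{\lambda V}$, with normalized Lebesgue measure. Both $\Phi_\lambda(V)$ and $p(V)$ are bounded in absolute value by $\|V\|$ and tend to it as $\lambda\to\infty$. The derivative of $p(\rho)$ when $V$ moves in the direction $y$ is
$$\lambda\,\mathrm{Cov}_p(\rho,y)=\frac\lambda2\iint\Delta\rho\,\Delta y\,dp\,dp.$$
If $W$ is a centred field on $\mathcal T$, jointly Gaussian with $V$, then Gaussian integration by parts and the symmetry of $\nu$ give
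$$\mathbb E\,p(W)=\tfrac12\int\mathrm{Cov}(\Delta W,\Delta V)\,d\nu.\tag{4.3}$$
Let $V_0,V_1$ be independent centred Gaussian processes and $v$ a continuous function. In the same way,
$$\frac d{dt}\mathbb E\Phi_\lambda\big(\sqrt{1-t}\,V_0+\sqrt t\,V_1+v\big)=\tfrac14\int\big[\mathbb E(\Delta V_1)^2-\mathbb E(\Delta V_0)^2\big]d\nu_t,\tag{4.4}$$
where $\nu_t$ belongs to the interpolated process [4]. This contains the Sudakov–Fernique inequality: larger increments give a larger expected maximum.

**The bias.** Let $\mathcal I=x_+^\alpha*f$, so that $z^\alpha P=\mathcal I$ and $z^\alpha P_h=K_h*\mathcal I$. Fractional integration of order $\alpha+1$ raises local Hölder–Zygmund regularity by $\alpha+1$. So $\mathcal I$ has regularity $\beta+\alpha+1>3$ near $\mathcal Z$, and $P$ and $P_h$ are uniformly bounded in $C^3(\mathcal Z)$.

Multiply $\mathcal I$ by a smooth cutoff equal to one near $\mathcal Z$. This changes $b_h$ and its derivatives on $\mathcal Z$ by less than any power of $h$. The $j$th Littlewood–Paley block of the product is $O(2^{-j(\beta+\alpha+1)})$. Since $K$ has order $2r$, Bernstein's inequality gives
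$$|\Delta b_h|\le C\sum_{j\ge0}\min(1,2^jh)^{2r}\,2^{-j(\beta+\alpha+1)}\min(1,2^ju).\tag{4.5}$$

**The covariance.** Choose $\zeta,\chi\in C_c^\infty(z_0,z_3)$ with $0\le\zeta\le1$, $\zeta=1$ near $\mathcal Z$, and $\chi=1$ near the support of $\zeta$. Put $g_z=\chi\psi_z$ and $w=\zeta(f-c_0)\ge0$. Let $h=0$ mean that there is no smoothing, and define $S_h$ by
$$\mathrm{Cov}(G_h(s),G_h(t))=\int(K_h*g_s)(K_h*g_t)(c_0+w)+S_h(s,t)-P_h(s)P_h(t).\tag{4.6}$$
Then
$$\|S_0\|_{C^4(\mathcal Z^2)}\le C,\qquad\|S_h-S_0\|_{C^4(\mathcal Z^2)}\le Ch^{2r}.\tag{4.7}$$
To see this, split the integrals defining $S_h$. On $\{\zeta=1\}$ we have $c_0+w=f$, and $K_h*(\psi_z-g_z)$ and its $z$-derivatives are smaller than any power of $h$. The complement is at positive distance from $\mathcal Z$. There $\psi_z$ and $g_z$ are smooth in both variables, and smoothing changes them and their $z$-derivatives by $O(h^{2r})$, in $L^2(f)$ and $L^2(dx)$ respectively.

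We have $\hat g_z(\omega)=z^{-\alpha}e^{-i\omega z}\int_0^\infty x^\alpha\chi(z-x)e^{i\omega x}dx$, and $\chi(z-x)=1$ near $x=0$. Therefore
$$\hat g_z(\omega)=\Gamma(\alpha+1)\,z^{-\alpha}e^{-i\omega z}(-i\omega)^{-\alpha-1}+O(|\omega|^{-M}),\qquad|\omega|\ge1,\tag{4.8}$$
for every $M$, also after differentiation in $z$. Put $\langle\omega\rangle=1+|\omega|$. It follows that $|\partial_z^i\hat g_z(\omega)|\le C\langle\omega\rangle^{i-\alpha-1}$ for $i\le3$, and that
$$|\Delta\hat g(\omega)|\le CB_u(\omega),\qquad B_u(\omega):=\langle\omega\rangle^{-\alpha-1}\min(1,u\langle\omega\rangle).$$
Finally, $(\mathbf H)$ implies $\beta>\alpha+\frac32$, and $w$ is bounded in $W^{\beta',2}$ for each $\beta'<\beta$. Hence, for a small $\delta>0$,
$$\int|\hat w(\omega)|\langle\omega\rangle^{\alpha+1+\delta}d\omega\le C,\qquad B_u(\omega')\le C\langle\omega-\omega'\rangle^{\alpha+1}B_u(\omega).\tag{4.9}$$
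The first bound follows from the Cauchy–Schwarz inequality. The second holds because $B_u$ decreases and $\langle\omega\rangle^{\alpha+1}B_u$ increases with $|\omega|$.

### 4.2 Proofs of the lemmas

#### Proof of Lemma 1

By conditioning on $V'$ and replacing $\lambda$ by $\epsilon\lambda$, we may assume $V=G+v$ with $v$ deterministic.

*Step 1.* Take $y$ in (4.2) with $y(z)=z$ on $\mathcal Z$. By (4.3), $\frac12\int(\Delta y)^2d\nu=\mathbb E[\xi_y\,p(y)]\le C$. Since $|\Delta y|\ge c\min(1,u)$, we get $N(1)\le C$ and $N(\ell)\le C\ell^{-2}$. It remains to prove $N(\ell)\le C\ell^{-H}$.

*Step 2.* We show that, for any family $(\xi_k,e_k)$ as in Lemma 2 and any $R\ge1$,
$$\Sigma(\tau)\le C\ell^H\Big(Re^{-\tau^2/2}+\ell^H\sqrt{N(\ell)N(R\ell)}\Big),\tag{4.10}$$
with $C$ independent of $R$. Introduce the wider weights $\rho_k(z)=(1+|z-x_k|/(R\ell))^{-2}$. Then
$$|e_k|\le C\ell^H\rho_k,\quad\sum_k\rho_k\le CR,\quad|\Delta\rho_k|\le C\min\Big(1,\frac u{R\ell}\Big),\quad\sum_k|\Delta e_k|\le C\ell^H\min\Big(1,\frac u\ell\Big).$$
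Let $a(x)=|x|\mathbf 1\{|x|>\tau\}$, whose Gaussian mean is $2\phi(\tau)$. The solution of Stein's equation,
$$A(x)=\frac1{\phi(x)}\int_x^\infty\big(a-2\phi(\tau)\big)\phi,$$
is odd. For $x\ge0$ it is a difference of two numbers in $[0,1]$, so $|A|\le1$. Since $V-\xi_ke_k$ is independent of $\xi_k$, integration by parts in $\xi_k$ gives
$$\mathbb E[a(\xi_k)p(\rho_k)]=2\phi(\tau)\,\mathbb E\,p(\rho_k)+\mathbb E\big[A(\xi_k)\lambda\mathrm{Cov}_p(\rho_k,e_k)\big].$$
The last term is at most $\frac12\int|\Delta\rho_k||\Delta e_k|\,d\nu$. Now $\Sigma(\tau)\le C\ell^H\sum_k\mathbb E[a(\xi_k)p(\rho_k)]$. Summing over $k$ and applying the Cauchy–Schwarz inequality for $\nu$ proves (4.10).

*Step 3.* Let $q$ be smooth, even, positive on $(-2,2)$ and zero elsewhere, with $q'<0$ on $(0,2)$. The map $x\mapsto(q(x-k))_{k\in\mathbb Z}$ is injective, has nonzero derivative, and commutes with integer shifts. By compactness,
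$$\sum_k\big(q(x-k)-q(x'-k)\big)^2\ge c\min(1,|x-x'|)^2,\qquad\sum_k\big(q(x-k)+q(x'-k)\big)^2\ge c.$$
For small $\ell$, take those functions $e_k(z)=c\ell^Hq(z/\ell-k)$ whose support meets $\mathcal Z$. By (4.2) they are covariances with variables of variance at most one. Adding independent noise makes these variables standard. By (4.3),
$$\Sigma(0)=\tfrac12\sum_k\int(\Delta e_k)^2d\nu\ge c\ell^{2H}N(\ell).$$
Insert this in (4.10) and absorb the factor $\sqrt{N(\ell)}$. We obtain
$$\ell^HN(\ell)\le CR+C\ell^HN(R\ell).$$
By Step 1 this also holds when $\ell$ is not small. The number $\Lambda=\sup_{\ell\le1}\ell^HN(\ell)$ is finite, because $N\le\lambda$. Using $N(R\ell)\le N(1)$ when $R\ell>1$, we get $\Lambda\le CR+CR^{-H}\Lambda$. Choose $R$ with $CR^{-H}\le\frac12$. ∎

#### Proof of Lemma 2

We first prove
$$\Sigma(\tau)\le C\ell^{2H-2}e^{-\tau^2/5}.\tag{4.11}$$
Integration by parts shows that the $k$th term of $\Sigma(\tau)$ equals $\mathbb E[A_\tau(\xi_k)\lambda\mathrm{Var}_p(e_k)]$, where $A_\tau(x)=\min(1,e^{(x^2-\tau^2)/2})$. Let $y(z)=z$ on $\mathcal Z$, and put
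$$\Psi_k(z)=\int_{z_1}^z(e_k')^2+\|e_k\|^2/z_1.$$
Then $(\Delta e_k)^2\le\Delta y\,\Delta\Psi_k$. For equal signs this is the Cauchy–Schwarz inequality, and for opposite signs the right side is at least $4\|e_k\|^2$. The $k$th term is therefore at most
$$\mathbb E\big[A_\tau(\xi_k)\lambda\mathrm{Cov}_p(y,\Psi_k)\big]=\mathbb E\Big[\big(\xi_yA_\tau(\xi_k)-\mathrm{Cov}(\xi_y,\xi_k)A_\tau'(\xi_k)\big)p(\Psi_k)\Big].$$
Here we have integrated by parts in $\xi_y$, which may be taken in the Gaussian space spanned by $G$. We have $\mathbb EA_\tau(\xi_k)^2\le C(1+\tau)\phi(\tau)$, $\mathbb E|A_\tau'(\xi_k)|=\tau^2\phi(\tau)$ and $\|\Psi_k\|\le C\ell^{2H-1}$. Summing at most $C/\ell$ terms gives (4.11). This proves the lemma for $H\ge2$.

For $H<2$, put $R=e^{\tau^2/20}$. If $R\ell\le1$, then (4.10) and Lemma 1 give $\Sigma(\tau)\le C\ell^H(Re^{-\tau^2/2}+R^{-H/2})$. If $R\ell>1$, then $\ell^{2H-2}\le R^2\ell^H$, and (4.11) suffices. ∎

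#### Proof of Lemma 3

Write $g=\sigma g_s-\sigma'g_t$ and $m(u)=\int_{|\omega|\ge1/h}B_u^2$. Then $m(u)\ge ch^{2H}\min(1,u/h)^2$. Both $2r$ and $\beta+\alpha+1$ exceed $2H$. So by (4.5) and (4.7), the last two terms of (4.6) contribute $o(m(u))$ to $D_h$, uniformly in the two points. It remains to bound from below
$$\int\big(g^2-(K_h*g)^2\big)(c_0+w).$$

Consider first the constant $c_0$. For $x,y>0$ we have $|xe^{i\theta}\pm y|^2\ge xy|e^{i\theta}\pm1|^2$. The mean of $|e^{i\omega(s-t)}-\sigma\sigma'|^2$ over $\omega\in[R,2R]$ is at least $c\min(1,uR)^2$. By Plancherel's formula, (1.1) and (4.8), this part is at least
$$c\int_{|\omega|\ge1/h}|\hat g|^2\ge c\,m(u).$$

For the part with $w$, write $\widehat K(h\omega)=\cos\theta$ and $\widehat K(h\omega')=\cos\theta'$, with angles in $[0,\pi/2]$. This part equals
$$\frac1{4\pi^2}\iint\hat g(\omega)\overline{\hat g(\omega')}\,\hat w(\omega'-\omega)\big[\sin\theta\sin\theta'+1-\cos(\theta-\theta')\big]\,d\omega\,d\omega'.$$
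As in the usual proofs of Gårding's inequality, the product term is the integral of a square against $w\ge0$. It is therefore nonnegative.

By (1.1), $\Theta=\arccos\widehat K$ satisfies $\Theta(x)\le C\min(1,|x|)^r$ and $|\Theta'(x)|\le C\min(1,|x|)^{r-1}$. For $|\omega'|\le|\omega|$ this gives
$$1-\cos(\theta-\theta')\le Ch^\delta|\omega-\omega'|^\delta\min(1,h|\omega|)^{2r-\delta}.$$
Take $\delta<2r-2H$. By symmetry and (4.9), the remaining term is at most
$$Ch^\delta\int B_u^2(\omega)\min(1,h|\omega|)^{2r-\delta}d\omega\le Ch^\delta m(u)$$
in absolute value. For the last inequality we used $B_u(\omega)\le C(h\langle\omega\rangle)^{-\alpha-1}B_u(1/h)$ on $|\omega|\le1/h$. Hence $D_h\ge c\,m(u)$ for small $h$. ∎

#### Proof of Lemma 4

*Step 1: an oscillation can be added.* Let
$$\eta(z)=c_2h^H\big(\xi\cos(z/h)+\xi'\sin(z/h)\big),$$
where $\xi,\xi'$ are independent standard normal variables, independent of $V$. We have $\mathbb E(\Delta G)^2-\mathbb E(\Delta V)^2=D_h/2$. For a small constant $c_2$, Lemma 3 and (4.4) give
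$$\mathbb E\|V+\eta\|\le\mathbb E\|G\|.\tag{4.12}$$

*Step 2: the maximum is interior with positive probability.* Fix a weight $\zeta_1\in C_c^\infty(z_1,z_2)$ with $0\le\zeta_1\le1$ and $\zeta_1=1$ on an interval $I_1$. Let $\mathcal A$ be the set of paths whose absolute value is maximal only in $I_1$. Since $\mathbb E\|V\|\le C$, a fixed, sufficiently high smooth bump $y$ supported in $I_1$ gives $\mathbb P(V+y\in\mathcal A)\ge\frac12$. By (4.2), the Cameron–Martin formula and the Cauchy–Schwarz inequality, $\mathbb P(V\in\mathcal A)\ge c$. Hence $\mu:=\mathbb E\,p(\zeta_1)\ge c$ for large $\lambda$.

*Step 3: the mean curvature at the maximum.* For $0<\ell\le h$, put $W(z)=2V(z)-V(z+\ell)-V(z-\ell)$ on the support of $\zeta_1$. The Fourier transform of $\zeta_1(z)(2g_z-g_{z+\ell}-g_{z-\ell})$ has increments bounded by $CB_u(\omega)\min(1,\ell\langle\omega\rangle)^2$. Thus (4.6), (4.9) and $|\widehat K|\le1$ give
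$$|\mathrm{Cov}(\Delta(\zeta_1W),\Delta V)|\le C\int B_u^2(\omega)\min(1,\ell\langle\omega\rangle)^2d\omega.$$
The smooth terms of (4.6) contribute $O(\ell^2\min(1,u)^2)$, which this bound includes. By (4.3) and Lemma 1,
$$\mathbb E\,p(\zeta_1W)\le C\int\langle\omega\rangle^{-\gamma-1}\min(1,\ell\langle\omega\rangle)^2d\omega\le C\begin{cases}\ell^H,&H<2,\\ \ell^2\log(1/\ell),&H=2,\\ \ell^2,&H>2.\end{cases}$$
In these three cases choose $\ell=h$, $\ell=h/\log(1/h)$ and $\ell=h^{H-1}$ respectively. The standard deviation of $\eta(z+\ell)-\eta(z-\ell)$ is $\varsigma=2c_2h^H\sin(\ell/h)\asymp h^{H-1}\ell$. In each case $\mathbb E\,p(\zeta_1W)\le C\varsigma$, and $\varsigma$ has the order claimed in the lemma.

*Step 4: the oscillation raises the maximum.* Evaluate $V+\eta$ and $V-\eta$ either both at $z$, or one at $z+\ell$ and the other at $z-\ell$. At every point of $\mathcal T$ this gives
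$$\|V+\eta\|+\|V-\eta\|\ge2V(z,\sigma)+\zeta_1(z)\big(|\eta(z+\ell)-\eta(z-\ell)|-W(z,\sigma)\big)_+.$$
Integrate with respect to $p$, which is independent of $\eta$, and take expectations. The function $\Upsilon(x)=\mathbb E(\varsigma|\xi|-x)_+$ is convex and decreasing, so Jensen's inequality gives
$$2\,\mathbb E\|V+\eta\|\ge2\,\mathbb E\,p(V)+\mu\,\Upsilon(C\varsigma/\mu)\ge2\,\mathbb E\,p(V)+c\varsigma.$$
Let $\lambda\to\infty$ and use (4.12). ∎

### 4.3 Proofs of the main results

#### Proof of Theorem 2

Let $V$ be either $G$ or the process of Lemma 4. The function $t\mapsto\mathbb E\Phi_\lambda(V+tv)$ is even. Its second derivative is $\frac12\int(\Delta v)^2d\nu$, where $\nu$ belongs to $V+tv$. Lemma 1 and Minkowski's inequality therefore show that
$$|\Delta v|\le\sum_{j\ge0}a_j\min(1,2^ju)\quad\Longrightarrow\quad\mathbb E\|V+v\|-\mathbb E\|V\|\le C\Big(\sum_{j\ge0}a_j2^{j(H-\gamma/2)}\Big)^2.\tag{4.13}$$

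*Part 1.* Here $2r>\beta>2H$, so Lemmas 3 and 4 apply. Let $V$ be the process of Lemma 4. Its increments dominate those of $G_h$. By (4.4), (4.5) and (4.13),
$$\mathbb E\|G_h+\sqrt n\,b_h\|\le\mathbb E\|V+\sqrt n\,b_h\|\le\mathbb E\|V\|+Cn\Big(\sum_{j\ge0}\min(1,2^jh)^{2r}2^{-j(2\beta+1+\gamma)/2}\Big)^2.$$
Since $4r>2\beta+1+\gamma$, the last term is at most $Cnh^{2\beta+1+\gamma}$. For $\alpha\ne\frac32$, Lemma 4 and (4.1) now give
$$\mathcal D_n(P_{n,r,h},f)\ge h^\gamma\big(c-Cnh^{2\beta+1}\big)-Cn^{-1/2}\log n .$$
For $\alpha=\frac32$, the constant $c$ is replaced by $c/\log(1/h)$. The stated bandwidths give the result, because $\gamma/(2\beta+1)<\frac12$.

*Part 2.* Choose $f\in\mathcal F$ infinitely differentiable on $J$, with $\mathcal I^{(2r)}\not\equiv0$ on $\mathcal Z$. The uniform density $f_0$ of the next proof has this property after adding, if necessary, a small smooth function with integral zero supported in $(z_1,z_2)$. Put $t=\sqrt n\,h^{2r}$. Taylor's formula gives
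$$\sqrt n\,b_h=t(v_0+v_h),$$
where $v_0\ne0$ is smooth and $\|v_h\|_{C^1(\mathcal Z)}\to0$ as $h\to0$.

The functional $U(v)=\mathbb E\|G+v\|-\mathbb E\|G\|$ is even and convex. By (4.2), $G$ is the sum of a nondegenerate normal multiple of $v_0$ and an independent process. Hence $x\mapsto U(xv_0)$ is the Gaussian convolution of a convex function that is not affine. Its second derivative is positive, so $U(tv_0/2)\ge c\min(t,t^2)$. By (4.13) and the triangle inequality, $U(tv_h)=o(1)\min(t,t^2)$ as $h\to0$. Convexity then gives, for small $h$,
$$U(\sqrt n\,b_h)\ge2U(tv_0/2)-U(tv_h)\ge c\min(t,t^2).$$

For $|\omega'|\le|\omega|$ we have $|1-\widehat K(h\omega)\widehat K(h\omega')|\le C\min(1,h|\omega|)^{2r}$. So (4.6), (4.7) and (4.9) give, for this $f$,
$$|D_h|\le C\int B_u^2(\omega)\min(1,h\langle\omega\rangle)^{2r}d\omega.$$
Interpolate by (4.4) between $G$ and an independent copy of $G_h$. The factor $\epsilon^{-1}$ of Lemma 1 is integrable along the interpolation. Hence, for every continuous $v$,
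$$\mathbb E\|G+v\|-\mathbb E\|G_h+v\|\le C\int\langle\omega\rangle^{-\gamma-1}\min(1,h\langle\omega\rangle)^{2r}d\omega=:\Omega(h).$$
Together with (4.1), these bounds give
$$\mathcal D_n(P_{n,r,h},f)\le\Omega(h)-c\min(t,t^2)+Cn^{-1/2}\log n.$$

If $t\ge1$, the sum of the first two terms is negative for small $h$. Suppose $t<1$. When $2r>\gamma$, this sum is at most $Ch^\gamma-cnh^{4r}\le Cn^{-\gamma/(4r-\gamma)}$. When $2r\le\gamma$, it is at most $Ch^{2r}\log(1/h)\le Cn^{-1/2}\log n$. ∎

#### Proof of Theorem 1

The lower bound follows from Theorem 2(1). We prove $\Gamma_n\le Ch_n^\gamma$ for every $\alpha\geq0$.

*Step 1: a prior.* Let $f_0$ be the uniform density on an interval $I\supset J$ with left end $z_0$, whose height lies strictly between $c_0$ and $\min(L,1/|J|)$. The wavelets on an interval of Cohen, Daubechies and Vial [7] provide an orthonormal basis $(\varphi_{jk})_{j\ge j_0}$ of the centred functions in $L^2(f_0)$ with the following properties.

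- Level $j$ has at most $C2^j$ elements, and $|\varphi_{jk}^{(i)}|\le C2^{j(i+1/2)}$ on $I$ for $i\le\beta+1$.
- Level $j_0$ consists of combinations of scaling functions.
- For $j>j_0$, the $\varphi_{jk}$ are supported within $C2^{-j}$ of evenly spaced points and are orthogonal to polynomials of degree at most $\alpha+3$.

Take $j_0$ so large that the boundary wavelets stay away from $\mathcal Z$. The functions $e_{jk}(z)=\int\psi_z\varphi_{jk}f_0$ satisfy (2.1) with $\ell=2^{-j}$. Near the support of $\varphi_{jk}$ this follows by scaling. Away from it, it follows from Taylor's formula and the vanishing moments. Under $f_0$ we can write $G=\sum\xi_{jk}e_{jk}$ with independent standard normal $\xi_{jk}$, and the series converges in expected uniform norm.

By $(\mathbf H)$ we can choose $a$ with $\gamma<a<\beta-\gamma$. Let $j_1$ be the largest integer with $2^{j_1}\le c_3/h_n$, and put $A_j=2^{a(j_1-j)}$. For $j\le j_1$, let the $\theta_{jk}$ be independent and uniform on $[-A_j,A_j]$. There are $m\le C/h_n$ of them. Set
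$$f_\theta=f_0(1+\vartheta),\qquad\vartheta=n^{-1/2}\sum_{j\le j_1}\sum_k\theta_{jk}\varphi_{jk}.$$
Since $\frac12<a<\beta+\frac12$,
$$\|\vartheta\|_{C^\beta(I)}\le Cc_3^{\beta+1/2},\qquad\sup_I|\vartheta|\le\varepsilon:=Ch_n^{\beta+1/2-a}.$$
So every $f_\theta$ belongs to $\mathcal F$ if $c_3$ is small and $n$ is large.

Variances under $f_\theta$ are at most $1+\varepsilon$ times those under $f_0$. From now on $G$ refers to $f_0$. By (4.1) and (4.4),
$$\sqrt n\,\mathbb E_\theta\|\widehat P_n-P_\theta\|\le\mathbb E\|G\|+Ch_n^\gamma.\tag{4.14}$$
Here $P_\theta$ is the curve of $f_\theta$, and $\sqrt n(P_\theta-P_0)=\sum\theta_{jk}e_{jk}$.

*Step 2: the posterior is close to a product.* Let $\varphi$ be the vector of the first $m$ basis functions and $Y=n^{-1/2}\sum_i\varphi(X_i)$, so that $\mathbb E_\theta Y=\theta$. Let $\pi_X$ be the posterior law of $\theta$. Let $\mu_Y$ be the law $\mathcal N(Y,\mathrm{Id})$ conditioned on the box that carries the prior.

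We compare these laws through their relative Fisher information, as in [13]. A standard normal law restricted to a convex set satisfies the transport and logarithmic Sobolev inequalities [3]. With $W_2$ the quadratic Wasserstein distance, they read
$$W_2^2(\pi_X,\mu_Y)\le2\,\mathrm{KL}(\pi_X\,|\,\mu_Y)\le\int\Big|\nabla\log\frac{d\pi_X}{d\mu_Y}\Big|^2d\pi_X.$$
The gradient equals
$$\theta-n^{-1/2}\sum_i\frac{\varphi\,\vartheta}{1+\vartheta}(X_i).$$
Given $\theta$, it is centred, and its mean square is at most $\int|\varphi|^2\vartheta^2(1+\vartheta)^{-1}f_0\le2m\varepsilon^2$. Therefore
$$\mathbb E\,W_2(\pi_X,\mu_Y)\le Ch_n^{\beta-a}\le Ch_n^\gamma.$$

By Bessel's inequality, $\|\sum x_{jk}e_{jk}\|\le|x|$, so the loss is 1-Lipschitz in $\theta$. Let $T$ be an estimator, which we may assume has finite Bayes risk, and put $T'=\sqrt n(T-P_0)$. Then
$$\sqrt n\,\mathbb E\|T-P_\theta\|\ge\mathbb E\Big\|\sum\theta_{jk}'e_{jk}-T'\Big\|-Ch_n^\gamma,\tag{4.15}$$
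where $\theta'$ has law $\mu_Y$ given the sample.

*Step 3: eliminating the estimator.* Take $G=\sum\xi_{jk}e_{jk}$ independent of the sample, and let $p$ belong to $G$. Realize $\theta'_{jk}=Q_{jk}(\xi_{jk})$, where $Q_{jk}$ is the increasing map that carries $\mathcal N(0,1)$ to the corresponding factor of $\mu_Y$. The measure $p$ is independent of $T'$, and its law is invariant under $\sigma\mapsto-\sigma$. Thus $\mathbb E\,p(T')=0$, and
$$\mathbb E\Big\|\sum\theta'_{jk}e_{jk}-T'\Big\|\ge\sum_{j\le j_1}\sum_k\mathbb E\big[Q_{jk}(\xi_{jk})\,p(e_{jk})\big].\tag{4.16}$$
The function $x\mapsto\mathbb E[p(e_{jk})\mid\xi_{jk}=x]$ is odd by symmetry. It is nondecreasing, since its derivative is $\lambda$ times a mean variance. In (4.16) we may therefore replace $Q_{jk}$ by
$$\bar Q_{jk}(x)=\tfrac12\,\mathbb E\big[Q_{jk}(x)-Q_{jk}(-x)\big],$$
and it suffices to bound $\bar Q_{jk}(x)$ from below for $x\ge0$.

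*Step 4: the effect of truncation.* Drop the indices. Put $d=A-|Y|$, and let $M$ be the $\mathcal N(Y,1)$-mass of $[-A,A]$. Then $1-M\le e^{-d_+^2/2}$.

Let $\Pi(x)=\int_{-x}^x\phi$. The interval $[Q(-x),Q(x)]$ has $\mathcal N(Y,1)$-mass $M\Pi(x)$. Its half-length is therefore at least the number $x'\in[0,x]$ defined by $\Pi(x')=M\Pi(x)$. Since
$$2\phi(x)(x-x')\le(1-M)\Pi(x)\le2\phi(0)(1-M)x,$$
we obtain
$$x-x'\le x\min\big(1,e^{(x^2-d_+^2)/2}\big)\le x\,e^{-(d-x)_+^2/2}.$$
Given the parameter, $Y$ has mean $\theta$ and variance at most 2. As $\theta$ is uniform on $[-A,A]$, Chebyshev's inequality gives $\mathbb P(d\le s)\le C(1+s)/A$ for $s\ge0$. It follows that
$$x-\bar Q_{jk}(x)\le x\min\big(1,\,C(1+x)/A_j\big),\qquad x\ge0.\tag{4.17}$$

*Step 5: summation.* Choose $\delta'>0$ with $a(1-\delta')>\gamma$, and split the values of $\xi_{jk}$ at $\tau=A_j^{\delta'}$. For $j\le j_1$, (4.17) and Lemma 2 give
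$$\sum_k\mathbb E\big[(\xi_{jk}-\bar Q_{jk}(\xi_{jk}))\,p(e_{jk})\big]\le\frac{C(1+\tau)}{A_j}\Sigma(0)+\Sigma(\tau)\le C\,2^{-j\gamma}A_j^{\delta'-1}.$$
These bounds sum to at most $C2^{-j_1\gamma}$. For $j>j_1$, Lemma 2 gives $\sum_k\mathbb E[\xi_{jk}p(e_{jk})]\le C2^{-j\gamma}$, and these bounds also sum to at most $C2^{-j_1\gamma}$.

Since $\mathbb E\,p(G)=\sum_{j,k}\mathbb E[\xi_{jk}p(e_{jk})]$, the right side of (4.16) is at least $\mathbb E\,p(G)-Ch_n^\gamma$. Letting $\lambda\to\infty$ and using (4.15), we find
$$\sqrt n\,\mathbb E\|T-P_\theta\|\ge\mathbb E\|G\|-Ch_n^\gamma.$$
By (4.14), the prior mean of $\mathcal D_n(T,f_\theta)$ is at most $Ch_n^\gamma$. So is its infimum over $\mathcal F$. ∎

#### Proof of Corollary 1

By (4.1), uniformly in $f\in\mathcal F$ and $d\ge0$,
$$\sqrt n\,\big(\mathbb E\|\widehat P_n-P\|-\mathbb E\|\widehat P_{n+d}-P\|\big)=\big(1-(1+d/n)^{-1/2}\big)\,\mathbb E\|G\|+O(n^{-1/2}\log n).$$
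The main term has order $\min(1,d/n)$ and the remainder is $o(\Gamma_n)$. Theorem 1 gives $d_n\asymp n\Gamma_n$. ∎

## References

1. S. Asmussen, P. Glynn, J. Pitman. Discretization error in simulation of one-dimensional reflecting Brownian motion. *Ann. Appl. Probab.* 5 (1995).
2. A. Berg, D. Politis. CDF and survival function estimation with infinite-order kernels. arXiv:0903.3014.
3. S. Bobkov, M. Ledoux. From Brunn–Minkowski to Brascamp–Lieb and to logarithmic Sobolev inequalities. *Geom. Funct. Anal.* 10 (2000).
4. S. Chatterjee. An error bound in the Sudakov–Fernique inequality. arXiv:math/0510424.
5. V. Chernozhukov, D. Chetverikov, K. Kato. Comparison and anti-concentration bounds for maxima of Gaussian random vectors. *Probab. Theory Related Fields* 162 (2015).
6. Y. Ciss, E. Deme, H. Dhaker. Some improvement on non-parametric estimation of income distribution and poverty index. arXiv:1909.06476.
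7. A. Cohen, I. Daubechies, P. Vial. Wavelets on the interval and fast wavelet transforms. *Appl. Comput. Harmon. Anal.* 1 (1993).
8. G. Dia. Estimation nonparamétrique de la distribution des revenus et de l'indice de pauvreté. *C. R. Math. Acad. Sci. Paris* 346 (2008).
9. A. Dvoretzky, J. Kiefer, J. Wolfowitz. Asymptotic minimax character of the sample distribution function and of the classical multinomial estimator. *Ann. Math. Statist.* 27 (1956).
10. J. Foster, J. Greer, E. Thorbecke. A class of decomposable poverty measures. *Econometrica* 52 (1984).
11. E. Giné, R. Nickl. An exponential inequality for the distribution function of the kernel density estimator, with applications to adaptive estimation. *Probab. Theory Related Fields* 143 (2009).
12. G. Golubev, B. Levit. On the second order minimax estimation of distribution functions. *Math. Methods Statist.* 5 (1996).
13. J. Huggins, T. Campbell, M. Kasprzak, T. Broderick. Practical bounds on the error of Bayesian posterior approximations: a nonasymptotic approach. arXiv:1809.09505.
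14. J. Komlós, P. Major, G. Tusnády. An approximation of partial sums of independent RV's, and the sample DF. I. *Z. Wahrsch. Verw. Gebiete* 32 (1975).
15. P. W. Millar. Asymptotic minimax theorems for the sample distribution function. *Z. Wahrsch. Verw. Gebiete* 48 (1979).
16. C. Mönch. Local structure at the maximum and sharp persistence asymptotics of rough fractional Brownian motion. arXiv:2607.21374.
17. V. Oryshchenko. Exact mean integrated squared error and bandwidth selection for kernel distribution function estimators. arXiv:1606.06993.
18. R.-D. Reiss. Nonparametric estimation of smooth distribution functions. *Scand. J. Statist.* 8 (1981).
19. M. Wand, W. Schucany. Gaussian-based kernels. *Canad. J. Statist.* 18 (1990).
20. X. Xie, J. Wu. Some improvement on convergence rates of kernel density estimator. *Applied Mathematics* 5 (2014).
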